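# On the Exact Moment Condition for Root-$n$ Entropy Estimation When $f''/f$ Is Integrable at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaubey and Vu (2020) proposed two Poisson-weights estimators of the entropy of a non-negative random variable, and stated a root-$n$ limit theorem under conditions that include the integrability of $f''/f$. These conditions contradict one another at the origin, so we impose the integrability on $[1,\infty)$ only and keep the others. On the resulting class, one estimator is asymptotically efficient whenever $\mathbb E[\sqrt X/\log(e+X)]<\infty$. If this weight is replaced by any function of smaller order, no estimator is root-$n$ consistent at every density. With a bounded moment of order $a$ and sufficiently large class constants, the minimax mean absolute error has exact order $n^{-1/2}+(n\log n)^{-2a/(2a+1)}$. The Poisson-weights estimators do not reach this limit. For non-random smoothing parameters tending to infinity, a root-$n$ maximal risk requires $a\ge 2/3$ for the mean-log estimator and $a\ge1$ for the plug-in estimator.

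**Keywords:** entropy estimator, heavy tails, minimax lower bound, moment condition, Poisson weights.

## 1 Introduction

Suppose that $X, X_1,\dots,X_n$ are independent non-negative random variables with density $f$. We wish to estimate

$$H_f=-\int_0^\infty f(x)\log f(x)\,dx. \tag{1.1}$$

The benchmark is the unobservable average $H_n^*=-n^{-1}\sum_i\log f(X_i)$, whose variance is the non-parametric efficiency bound (Levit 1978). We call an estimator *efficient* if it equals $H_n^*+o_P(n^{-1/2})$.

Chaubey and Vu (2020) built two entropy estimators from the Poisson-weights density estimator of Chaubey and Sen (1996). Their Theorem 2.1 asserts the efficiency of one of them. It assumes no positive moment of $X$, and relies instead on the unusual condition

$$\int_0^\infty \frac{f''(x)}{f(x)}\,dx<\infty. \tag{1.2}$$

We shall see that (1.2) is incompatible with their assumption $\mathbb E[X^{-2}]<\infty$. At infinity, however, it is a natural condition for heavy-tailed lifetimes. It holds for Pareto, log-normal and inverse gamma tails, and it lets the density oscillate. We ask whether it can replace a moment assumption. It cannot, but it lowers the moment needed to slightly less than one half.

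The effect of tails on histogram and kernel entropy estimators was studied by Hall and Morton (1993). El Haje Hussein and Golubev (2009) obtained normal limits for spacing estimators, allowing heavy tails under other regularity conditions. In one dimension, the central limit theorem of Delattre and Fournier (2017, Corollary 7) and the efficiency theorem of Berrett *et al.* (2019) assume a moment of order greater than one. Han *et al.* (2020) found exact minimax rates over Lipschitz balls, for compact supports and for rapidly decreasing tails. Zhao and Lai (2020) gave bounds that match up to logarithms for densities with bounded second derivatives and a tail condition. Without a tail condition, Goldenshluger and Lepski (2020) ruled out polynomial rates over Nikolskii classes. We know of no earlier lower bound under a condition like (1.2), and of no result that identifies the critical moment for differential entropy down to its logarithmic factor.

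Our tools have well-known sources. Moment matching and polynomial approximation go back to Lepski *et al.* (1999). The gain of a factor $\log n$ for discrete entropy is due to Valiant and Valiant (2011), Jiao *et al.* (2015) and Wu and Yang (2016), and Han *et al.* (2020) carried it over to densities. Our Chebyshev weights resemble those of Wu and Yang (2019). Slow rates at a fixed discrete distribution were obtained by Antos and Kontoyiannis (2001). Two further devices are needed here. An integral condition does not fix the scale on which $f$ varies, so we approximate the entropy increments at all dyadic scales. In the lower bound we use overlapping bumps, with priors for which every bump moves the expected entropy in the same direction.

Section 2 gives the estimator and the matching lower bounds, which also cover densities with $f'/f\in L^q$ at infinity, $2\le q\le\infty$. Section 3 compares the Poisson-weights estimators with these bounds.

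## 2 Attainable Rates for Non-negative Support

Fix $0<\alpha\le1$ and put $r=1+\alpha$. Let $\mathcal C(L)$ consist of the twice differentiable densities on $(0,\infty)$ that are positive on $[1,\infty)$ and satisfy

- $\mathbb E[X^{-2}]\le L$ and $\mathbb E[(\log f(X))^2]\le L$,
- $|f'|\le L$, $\int_0^\infty|f'|\le L$ and $|f'(s)-f'(t)|\le L|s-t|^\alpha$,
- $\int_1^\infty |f''|/f\le L$.

These are the conditions on $f$ in Theorem 2.1 of Chaubey and Vu (2020), with absolutely convergent integrals and with the last integral starting at 1.

For $2\le q\le\infty$, let $\mathcal S_q(L)$ consist of the densities such that

- $f^{1/r}$ is absolutely continuous on $[0,2]$ and $\int_0^2|(f^{1/r})'|^r\le L$,
- $\log f$ is locally absolutely continuous on $[2,\infty)$ and $\|f'/f\|_{L^q[2,\infty)}\le L$.

Write $\mathcal C$ and $\mathcal S_q$ for the unions over $L$. We set

$$\gamma=1/2\ \text{ for }\mathcal C,\qquad \gamma=1-1/q\ \text{ for }\mathcal S_q.$$

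For $a>0$ and $b\in\mathbb R$, put

$$\Psi_{a,b}(x)=\frac{x^a}{\log^b(e+x)},\qquad \varepsilon_n=n^{-\frac a{a+\gamma}}(\log n)^{\frac{b\gamma-a}{a+\gamma}},\qquad R_n=\big(n(\log n)^{1+b}\big)^{\frac1{a+\gamma}},$$

so that

$$\varepsilon_n=\frac{R_n^\gamma}{n\log n}\asymp\frac1{\Psi_{a,b}(R_n)}. \tag{2.1}$$

Throughout, $n$ is large, and $c,C$ are positive constants that may depend on the class parameters.

**Lemma 2.1.** *(a) No twice differentiable density on $(0,\infty)$ has both $\mathbb E[X^{-2}]<\infty$ and $\int_{\{f>0\}}(f''/f)_+<\infty$.*

*(b) $\mathcal C(L)\subset\mathcal S_2(L')$, where $L'$ depends only on $L$ and $\alpha$.*

*Proof.* Suppose that $f>0$ on $(x_0,x_1)$ and that $v=(f''/f)_+$ is integrable there. The function $u=f'/f$ satisfies $u'\le v-u^2$. It is locally absolutely continuous, since its derivative exists everywhere and has an integrable upper bound.

Put $z(x)=u(x)-\int_{x_0}^xv$, so that $z'\le-u^2$. If $z(x)>0$, then $0<z\le u$ on $(x_0,x]$, and hence $(1/z)'\ge1$ there. In all cases, therefore,

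$$u(x)\le\frac1{x-x_0}+\int_{x_0}^xv. \tag{2.2}$$

For (a), let $(x_0,x_1)$ be a component of $\{f>0\}$. Integrating (2.2) gives $f(x)\ge c(x-x_0)$ near $x_0$. If $x_0>0$, this contradicts $f(x_0)=f'(x_0)=0$. If $x_0=0$, it gives $\mathbb E[X^{-2}]=\infty$.

For (b), take $x_0=1$ in (2.2) to get $u(2)\le1+L$. The function $\zeta(x)=u(x)+\int_x^\infty v$ also satisfies $\zeta'\le-u^2$. If it were negative somewhere, we would have $u\le\zeta<0$ and $(1/\zeta)'\ge1$ on a half-line, which is impossible. Hence $u\ge-L$, and

$$\int_2^xu^2\le\int_2^xv+u(2)-u(x)\le1+3L.$$

Next, $\mathbb E[X^{-2}]<\infty$ forces $f(0+)=f'(0+)=0$. After extending $f$ by zero, we have $0\le f(x)+tf'(x)+L|t|^r/r$ for all real $t$. Minimizing over $t$ gives $|f'|\le Cf^{1-1/r}$, so $f^{1/r}$ is Lipschitz. □

The estimator is built from a function of a cell count whose expectation has nearly the same second derivative as $\Phi(p)=p\log p$. Put

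$$K=\lceil(\log n)/400\rceil,\qquad \tau=\frac8{K(n-1)}\asymp\frac1{n\log n}.$$

**Lemma 2.2.** *There is a function $g$ on $\{0,\dots,n\}$, with $g(0)=0$ and $|g(j+1)-g(j)|\le C9^K(\log n)/n$, such that $A(p)=\mathbb E\,g(\mathrm{Bin}(n,p))$ satisfies*

$$\Phi''(p)-A''(p)=\frac{Q(p)}p,\qquad 0\le Q(p)\le\min(1,\tau/p)^2,\qquad 0<p<1.$$

*Proof.* Let $T_K$ be the Chebyshev polynomial and put $F(y)=\{1-T_K(1-2y)\}/(2K^2y)$. This is a polynomial of degree $K-1$ with $F(0)=1$, and all its zeros are real and positive. We have $0\le F(y)\le\min\{1,(K^2y)^{-1}\}$ on $[0,1]$, and $|F(y)|\le(4y)^K/(K^2y)$ for $y\ge1$. Define

$$Q(p)=(1-p)^{n-1}F(y)^2,\qquad y=\frac{(n-1)p}{8K(1-p)}.$$

The bound on $Q$ follows from $K^2y\ge p/\tau$ and

$$(1-p)^{-(n-1)}\ge\binom{n-1}{2K}\Big(\frac p{1-p}\Big)^{2K}\ge(4y)^{2K}.$$

Write $F^2=\sum c_jy^j$. Then $Q(p)=\mathbb E\,\rho(\mathrm{Bin}(n-1,p))$, where

$$\rho(j)=c_j\Big(\frac{n-1}{8K}\Big)^j\Big/\binom{n-1}j,\qquad \rho(0)=1.$$

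The $c_j$ alternate in sign and vanish for $j>2K$, so $|\rho(j)|\le|c_j|4^{-j}\le F(-1/4)^2\le9^K$. Define $g(0)=g(1)=0$ and

$$g(j+1)-2g(j)+g(j-1)=\frac{1-\rho(j)}{nj},\qquad1\le j\le n-1.$$

Summation bounds the increments of $g$. Finally,

$$A''(p)=(n-1)\sum_{j=1}^{n-1}\frac{1-\rho(j)}j\binom{n-2}{j-1}p^{j-1}(1-p)^{n-1-j}=\frac{1-Q(p)}p.\qquad\square$$

Let $M$ be the power of 2 in $[n^{1/8},2n^{1/8})$. Form a partition $\Pi$ of $[0,\infty)$ from

- $\lceil\sqrt n/\log n\rceil$ equal cells of $[0,2)$,
- cells of length $1/\lceil n^{1/3}\rceil$ in $[2,M)$,
- the blocks $B_j=[2^j,2^{j+1})$ with $2^j\ge M$.

Let $\mathcal D$ be the set of dyadic intervals of length at least $1/n$ contained in one of these blocks, including the blocks themselves. For an interval $I$, let $I^\pm$ be its halves, $p_I$ its probability and $N_I$ the number of observations in it. With $\tilde g(j)=\mathbb E\,g(\mathrm{Bin}(j,1/2))$, define

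$$\hat H_n=-\sum_{I\in\Pi}\frac{N_I}n\log\frac{N_I}{n|I|}-\sum_{I\in\mathcal D}\hat D_I,\qquad \hat D_I=g(N_{I^+})+g(N_{I^-})-2\tilde g(N_I). \tag{2.3}$$

Only finitely many terms are non-zero. The estimator does not depend on $\alpha,q,a,b$ or $L$.

**Theorem 2.1.** *Uniformly over the densities such that*

- *$f\in\mathcal C(L)$ or $f\in\mathcal S_q(L)$, with the corresponding $\gamma$,*
- *$\Psi_{a,b}(x)P(X>x)\le L$ for $x\ge1$,*

*we have $\mathbb E[(\log f(X))^2]\le C$ and*

$$\mathbb E|\hat H_n-H_n^*|\le C\varepsilon_n+o(n^{-1/2}). \tag{2.4}$$

*Moreover, let $f$ be a fixed density in $\mathcal C$ or $\mathcal S_q$ with $P(X>x)=o(x^{-\gamma}\log x)$, as is the case when $\mathbb E[X^\gamma/\log(e+X)]<\infty$. Then $\sqrt n\,\mathbb E|\hat H_n-H_n^*|\to0$, and*

$$\sqrt n(\hat H_n-H_f)\xrightarrow{D}\mathcal N(0,\mathrm{Var}[\log f(X)]). \tag{2.5}$$

*Proof.* By Lemma 2.1 it suffices to treat $\mathcal S_q(L)$. Put $u=f'/f$ and $P_j=P(X\in B_j)$, so that $P_j\le Cj^b2^{-aj}$ for $j\geq1$.

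The oscillation of $f^{1/r}$ on $[0,2]$ is bounded, as is that of $\log f$ on unit intervals of $[2,\infty)$. Hence $f\le C$, and Hölder's inequality gives $\int_2^\infty fu^2\le C$. Splitting $B_j$ according to whether $f\ge4^{-j}$, we get

$$\int_{B_j}f\log^2f\le Cj^2(P_j+2^{-j}). \tag{2.6}$$

This proves $\mathbb E[(\log f(X))^2]\le C$.

Let $f_I$ be the average of $f$ over an interval $I$ on which $f^{1/s}$ is absolutely continuous, where $1<s\le2$. We claim that

$$\chi_I^2:=\int_I\frac{(f-f_I)^2}{f_I}\le C|I|^s\int_I|(f^{1/s})'|^s, \tag{2.7}$$

with $\chi_I^2=0$ if $f_I=0$. Let $\mu$ and $\omega$ be the minimum and the oscillation of $f^{1/s}$ on $I$. If $\omega\le\mu$, then $\chi_I^2\le C|I|\mu^{s-2}\omega^2\le C|I|\omega^s$. Otherwise $\chi_I^2\le|I|\max_If\le|I|(2\omega)^s$. Hölder's inequality applied to $\omega$ now gives (2.7).

Taking $s=r$ on $[0,2)$ and $s=2$ on $[2,M)$, we obtain

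$$\sum_{I\in\Pi,\ I\subset[0,M)}\chi_I^2\le C\{(n^{-1/2}\log n)^r+n^{-2/3}\}=o(n^{-1/2}). \tag{2.8}$$

Put $\ell=\log(f/f_I)$ on each $I\in\Pi$, $\hat p_I=N_I/n$, and

$$D_I=\Phi(p_{I^+})+\Phi(p_{I^-})-2\Phi(p_I/2).$$

Then $\hat H_n-H_n^*=-I_{n,1}+I_{n,2}+I_{n,3}-I_{n,4}+I_{n,5}$, where

$$I_{n,1}=\sum_\Pi\hat p_I\log\frac{\hat p_I}{p_I},\qquad I_{n,2}=\frac1n\sum_i\ell(X_i)-\mathbb E\ell(X),\qquad I_{n,3}=\mathbb E\ell(X)-\sum_{\mathcal D}D_I,$$

$$I_{n,4}=\sum_{\mathcal D}(\hat D_I-\mathbb E\hat D_I),\qquad I_{n,5}=\sum_{\mathcal D}(D_I-\mathbb E\hat D_I).$$

The series over $\mathcal D$ converge absolutely in mean, because $\sum_{\mathcal D}p_I<\infty$.

**Analysis of $I_{n,1}$.** This term is non-negative. Jensen's inequality, applied with the weight $\hat p_I/p_I$, gives

$$\mathbb E\Big[\hat p_I\log\frac{\hat p_I}{p_I}\Big]\le p_I\log\Big(1+\frac1{np_I}\Big)\le\min\{1/n,\sqrt{p_I/n}\}.$$

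There are $o(\sqrt n)$ cells in $[0,M)$, and the blocks contribute $O(n^{-1}\log n)$. Thus $\mathbb EI_{n,1}=o(n^{-1/2})$.

**Analysis of $I_{n,2}$.** Since $t\log^2t\le(t-1)^2$, the integral $\int_0^Mf\ell^2$ is bounded by (2.8). By (2.6), $\int_{B_j}f\ell^2\le Cj^2(\sqrt{P_j}+2^{-j})$. Hence $\mathbb E\ell(X)^2\to0$ uniformly, and $\mathbb E|I_{n,2}|=o(n^{-1/2})$.

**Analysis of $I_{n,3}$.** The $D_I$ telescope within each block. Therefore $I_{n,3}=\sum_I\int_If\log(f/f_I)$, where the sum runs over the cells of $[0,M)$ and the halves of the shortest intervals of $\mathcal D$. Each term lies between 0 and $\chi_I^2$. By (2.8), and by (2.7) with $s=2$ on $[M,\infty)$, we get $I_{n,3}=o(n^{-1/2})$.

**Analysis of $I_{n,4}$.** We use the Efron–Stein inequality (Steele 1986). It states that a function $W$ of independent variables satisfies $\mathrm{Var}\,W\le\frac12\sum_i\mathbb E(W-W^{(i)})^2$, where $W^{(i)}$ is obtained by resampling the $i$th variable.

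A point $x\ge M$ lies in $O(\log(nx))$ intervals of $\mathcal D$, and a point $x<M$ lies in none. The increments of $\tilde g$ obey the same bound as those of $g$. Since $(\log81)/400<0.011$,

$$\mathbb EI_{n,4}^2\le C\,81^K\frac{\log^2n}n\,\mathbb E[\log^2(nX);X\ge M]\le C\,81^K\frac{\log^4n}{nM^{a/2}}\le Cn^{-1+0.011-a/16}.$$

This is $o(1/n)$ if $a\ge1/4$. If $a<1/4$, it is $o(\varepsilon_n^2)$, because then $a/(a+\gamma)<1/3$.

**Analysis of $I_{n,5}$.** Put $\theta_I=(p_{I^+}-p_{I^-})/p_I$ and $p(t)=p_I(1+t\theta_I)/2$. Taylor's formula and $p(t)\ge(1-|t|)p_I/2$ give

$$0\le D_I-\mathbb E\hat D_I=\frac{\theta_I^2p_I^2}4\int_{-1}^1(1-|t|)\frac{Q(p(t))}{p(t)}\,dt\le\frac{\theta_I^2p_I}2\int_{-1}^1Q(p(t))\,dt.$$

The last integral is at most 2. It is also at most $8\tau/p_I$. For $|\theta_I|\le1/2$ this follows from $p(t)\ge p_I/4$, and for $|\theta_I|>1/2$ from a change of variable and $\int_0^1Q\le2\tau$. Hence

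$$0\le D_I-\mathbb E\hat D_I\le4\theta_I^2\min(p_I,\tau). \tag{2.9}$$

Now $|\theta_I|\le|\log(p_{I^+}/p_{I^-})|\le\int_I|u|$, so $\theta_I^2\le\min(1,|I|\int_Iu^2)$. Hölder's inequality gives $\int_{B_j}u^2\le L^22^{j(2\gamma-1)}$. With $w_j=2^{j(1-\gamma)}$, it follows that

$$\Theta_{j,w}:=\sum_{I\subset B_j,\ |I|=w}\theta_I^2\le C2^{j\gamma}\min(w_j/w,\ w/w_j).$$

By (2.9), these intervals contribute at most $4\min(P_j,\tau\Theta_{j,w})\le4P_j^{1-\eta}(\tau\Theta_{j,w})^\eta$, for any $0<\eta\le1$. The sum over dyadic $w$ is geometric on both sides of $w_j$. So $B_j$ contributes at most $C_\eta P_j^{1-\eta}(\tau2^{j\gamma})^\eta$.

Let $R\ge2$ and $\Delta(R)=\sup_{x\ge R}\Psi_{a,b}(x)P(X>x)$. Use $\eta=1$ when $2^j\le R$. When $2^j>R$, use a fixed $\eta$ with $a(1-\eta)>\gamma\eta$. This gives

$$0\le I_{n,5}\le C\tau R^\gamma+C\Big(\frac{\Delta(R)}{\Psi_{a,b}(R)}\Big)^{1-\eta}(\tau R^\gamma)^\eta. \tag{2.10}$$

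Taking $R=R_n$ and using (2.1) proves (2.4).

For the last assertion, take $a=\gamma$, $b=1$ and $R^\gamma=\xi\sqrt n\log n$, with $\xi>0$ fixed. The first four terms are $o(n^{-1/2})$ in mean. Since $\Delta(R)\to0$, (2.10) gives $\limsup\sqrt n\,I_{n,5}\le C\xi$. Let $\xi\to0$ and apply the central limit theorem to $H_n^*$. □

We next construct the densities used in the lower bounds. Let $f_0$ be a bounded, positive, twice continuously differentiable density on $(0,\infty)$, such that $x^sf_0(x)$ has a positive finite limit at infinity for some $s\ge4$. Let an integer $N$ and a number $R$ depend on $n$, and put

$$m=\lceil3\log n\rceil,\qquad w=R/N,\qquad\varepsilon=\frac N{24nm}.$$

Assume that, for some fixed $\delta>0$ and all large $n$,

$$n^\delta\le N\le n^{1-\delta},\qquad N\le R\le n^{1/\delta},\qquad\varepsilon\ge R^{-2}. \tag{2.11}$$

Fix a smooth function $0\le\chi\le1$ that is supported in $[1,4]$ and equals 1 on $[3/2,7/2]$. For $x_i=2R+iw$ and $y\in[0,m^2]^N$, define

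$$v_i(x)=\frac{\varepsilon}{\pi R}\,\chi(x/R)\,\mathrm{sech}\frac{x-x_i}w,\qquad\psi_y=\sum_{i=1}^N(1+y_i)v_i,$$

$$\lambda_y=f_0+\psi_y,\qquad Z_y=\int\lambda_y,\qquad f_y=\lambda_y/Z_y.$$

Note that $\int v_i\le\varepsilon/N$ and $\sum_iv_i\le C\varepsilon/R$.

**Lemma 2.3.** *There are absolute constants $c_0,C_0>0$ such that the following hold for all large $n$.*

*(a) For every $y$, we have $\psi_y\le1$ and*

$$\frac{|f_y^{(j)}|}{f_y}\le\frac{|f_0^{(j)}|}{f_0}+C_0w^{-j}\,\mathbf 1_{[R,4R]},\qquad j=1,2. \tag{2.12}$$

*(b) For every estimator $\tilde H_n$, there is a $y$ with $\int\psi_y\le C_0\varepsilon$ and*

$$P_{f_y}\big(|\tilde H_n-H_{f_y}|\ge c_0\varepsilon\big)\ge1/4.$$

*Proof.* We have $\psi_y\le Cm^2\varepsilon/R\le1$. Write $\psi_y(x)=\chi(x/R)\beta(x)$, where $\beta$ is the same sum without the cutoff. The first two derivatives of sech are bounded in absolute value by sech, and $w\le R$. Hence $|\psi_y^{(j)}|\le Cw^{-j}\beta$. On $[3R/2,7R/2]$ we have $\beta=\psi_y$. On the rest of $[R,4R]$ we have $\beta\le CNm^2e^{-N/2}\le f_0$. So $\beta\le\lambda_y$ on $[R,4R]$, which proves (a). We prove (b) in three steps.

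**Construction of two priors.** Let

$$\Omega(z)=z(z-2)(z-3)\prod_{j=1}^m(1-z/j^2),$$

and let $\nu$ be the signed measure with mass $1/\Omega'(z)$ at each zero $z$ of $\Omega$. The partial fraction expansion of $1/\Omega$ shows that $\int z^l\,d\nu=0$ for $0\le l\le m+1$. It also shows that, for $t>0$,

$$S(t):=\int\frac{\nu(dz)}{z+t}=-\frac1{\Omega(-t)}\ge\frac{e^{-2t}}{t(t+2)(t+3)}. \tag{2.13}$$

For $1\le j\le m$,

$$\prod_{i\le m,\ i\ne j}|1-j^2/i^2|=\frac{(m-j)!\,(m+j)!}{2(m!)^2}\ge\frac12,$$

so $|\nu\{j^2\}|\le Cj^{-4}$. The masses at 2 and 3 are bounded, because the corresponding infinite products are non-zero, and $\nu\{0\}=1/6$.

Thus $\nu=\sigma(\mu_+-\mu_-)$, where $1/6\le\sigma\le C$ and $\mu_\pm$ are probability measures on $[0,m^2]$. Their first $m+1$ moments agree, and their mean is bounded by an absolute constant. Give $Y$ the prior $\mu_+^{\otimes N}$ or $\mu_-^{\otimes N}$.

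**Separation of the entropies.** Put $J_y=\int\Phi(\lambda_y)$, so that $H_{f_y}=\log Z_y-J_y/Z_y$. We have

$$\Phi(z)=\int_0^\infty\Big(\frac z{1+t}-1+\frac t{z+t}\Big)dt,$$

and $\nu$ annihilates affine functions. Hence, for $d,v>0$,

$$\int\Phi(d+vz)\,\nu(dz)=v\int_0^\infty t\,S(d/v+t)\,dt>0. \tag{2.14}$$

Change the law of the coordinates of $Y$ from $\mu_-$ to $\mu_+$, one at a time. At step $i$, apply (2.14) with $v=v_i(x)$ and $d=\lambda_Y(x)-Y_iv_i(x)$, which does not depend on $Y_i$. Every $x$ contributes a non-negative amount to the change in $\mathbb EJ_Y$.

If $|x-x_i|\le w$, then $v\ge c\varepsilon/R$. Also $\mathbb Ed\le C\varepsilon/R$, because $f_0(x)\le R^{-3}\le\varepsilon/R$ for large $n$. By Markov's inequality, $d/v\le C$ with probability at least $1/2$. By (2.13) and (2.14), step $i$ therefore adds at least $cw\varepsilon/R=c\varepsilon/N$. Summing over $i$,

$$\mathbb E_+J_Y-\mathbb E_-J_Y\ge c\varepsilon,$$

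with an absolute constant $c$.

On $[R,4R]$ we have $|\log\lambda_y|=O(\log n)$. So $J_y=-H_{f_0}+o(1)$ uniformly in $y$, and changing one coordinate changes $J_y$ and $Z_y$ by $O(m^2\varepsilon N^{-1}\log n)$. By the Efron–Stein inequality, both have standard deviation $o(\varepsilon)$ under either prior. The mean of $Z_Y$ is the same under both priors and lies in $[1,1+C\varepsilon]$.

Consequently there are numbers $h_\pm$ with $h_--h_+\ge4c_0\varepsilon$ such that $H_{f_Y}=h_\pm+o_P(\varepsilon)$ under the respective priors. Moreover, $\int\psi_Y\le C_0\varepsilon$ with probability tending to one.

**Closeness of the observations.** Consider a Poisson process of intensity $2n\lambda_Y$. It is the superposition of a process that does not depend on $Y$ and of $N$ further processes. The $i$th of these has a Poisson$(\eta_iY_i)$ number of points with density $v_i/\int v_i$, where $\eta_i=2n\int v_i\le1/(12m)$.

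Expand the exponential in the Poisson probabilities and cancel the matched moments. The total variation distance between the two laws of the $i$th count is then at most

$$\sum_{l>m}\frac{(2\eta_im^2)^l}{l!}\le\sum_{l>m}(e/6)^l\le2^{-m}.$$

So the two laws of the whole process are at distance at most $N2^{-m}\to0$.

With probability tending to one, the process has at least $n$ points. Given $Y$ and the number of points, $n$ of them chosen at random form a sample from $f_Y$. Apply $\tilde H_n$ to this sample and select the nearer of $h_+$ and $h_-$. If (b) failed, this test would have both error probabilities at most $1/4+o(1)$. Their sum must be at least $1-o(1)$, a contradiction. □

The lemma shows that the rate in (2.4) is the best possible, including its logarithmic factor.

**Theorem 2.2.** *Let $a>0$ and $b\in\mathbb R$, and suppose that*

- *$\mathcal F$ is $\mathcal C(L)$ or $\mathcal S_q(L)$, with the corresponding $\gamma$,*
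- *$L$ exceeds a constant depending on $\alpha,q,a,b$.*

*Then, with the infimum taken over all estimators,*

$$\inf_{\tilde H_n}\ \sup_{f\in\mathcal F,\ \mathbb E\Psi_{a,b}(X)\le L}\mathbb E|\tilde H_n-H_f|\asymp n^{-1/2}+\varepsilon_n. \tag{2.15}$$

*In particular, on $\mathcal C(L)$ with $\mathbb E[X^a]\le L$, the rate is $n^{-1/2}+(n\log n)^{-2a/(2a+1)}$.*

*Proof.* The upper bound follows from Markov's inequality and Theorem 2.1. For the lower bound, consider the density

$$f_*(x)\propto x^3(1+x)^{-7-a}. \tag{2.16}$$

It satisfies $|f_*^{(j)}|\le Cx^{-j}f_*$ for $j=1,2$. It belongs to $\mathcal C$ and to every $\mathcal S_q$, and it has a finite $\Psi_{a,b}$-moment.

With $t=1+n^{-1/2}$, the density $tf_*(tx)$ is also in the class when $L$ is large. Its entropy is $H_{f_*}-\log t$, and its log-ratio to $f_*$ is uniformly $O(n^{-1/2})$. The Kullback–Leibler divergence between the two $n$-samples is thus bounded, and Le Cam's two-point argument gives the lower bound $cn^{-1/2}$. This suffices when $a>\gamma$.

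Suppose that $a\le\gamma$. Apply Lemma 2.3 with $f_0=f_*$, $R=R_n$ and $N=\lfloor R_n^\gamma\rfloor$. By (2.1), $\varepsilon\asymp\varepsilon_n$ and (2.11) holds. It remains to check that the density $f_y$ of part (b) is in the class.

Since $w\ge R^{1-\gamma}$, inequality (2.12) gives, for $\mathcal S_q$ and $\mathcal C$ respectively,

$$\|f_y'/f_y\|_{L^q[2,\infty)}\le C+\frac{C_0(3R)^{1/q}}w\le C,\qquad\int_1^\infty\frac{|f_y''|}{f_y}\le C+\frac{3C_0R}{w^2}\le C.$$

Off $[R,4R]$ we have $f_y=f_*/Z_y$, and on $[R,4R]$ we have $|f_y'|+|f_y''|\le Cf_y\le C$. This gives the conditions at the origin and those on $f'$. Finally,

$$\int\Psi_{a,b}f_y\le C+C_0\varepsilon\max_{[R,4R]}\Psi_{a,b}\le C,$$

and (2.6) bounds $\int f_y\log^2f_y$. The maximal risk is therefore at least $c_0\varepsilon/4$. □

A minimax bound lets the unfavourable density change with $n$, whereas (2.5) concerns one fixed density. The moment condition in (2.5) is optimal in that sense too.

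**Theorem 2.3.** *Suppose that*

- *$\mathcal F$ is $\mathcal C$ or $\mathcal S_q$, with the corresponding $\gamma$,*
- *$\Psi\ge0$ is continuous on $[0,\infty)$ and $\Psi(x)=o(x^\gamma/\log x)$ as $x\to\infty$.*

*Then, for every sequence of estimators $\tilde H_n$, there is an $f\in\mathcal F$ with $\mathbb E\Psi(X)<\infty$ and $\mathbb E[(\log f(X))^2]<\infty$ such that $\sqrt n(\tilde H_n-H_f)$ is not bounded in probability.*

*Proof.* We may enlarge $\Psi$ so that $\Psi(x)\ge\log^2(e+x)$. Start from $f_0=f_*$, with $a=1$ in (2.16), and put $n_0=R^{(0)}=1$.

At stage $l\ge1$, apply Lemma 2.3 to the base density $f_{l-1}$, with

$$N=\lceil24\,l\,m\sqrt n\,\rceil,\qquad R=(2^lN)^{1/\gamma}.$$

Then (2.11) holds, $\varepsilon\ge l/\sqrt n$ and $w=2^lR^{1-\gamma}$. For fixed $l$, the quantity $\varepsilon R^\gamma/\log R$ stays bounded as $n\to\infty$, so $\varepsilon\max_{[R,4R]}\Psi\to0$.

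Choose $n=n_l>n_{l-1}$ so large that the lemma applies, that $R=R^{(l)}>4R^{(l-1)}$, and that the perturbation $\psi_l$ from part (b) satisfies

$$\int\Psi\psi_l\le2^{-l}n_{l-1}^{-2}. \tag{2.17}$$

Let $f_l\propto f_{l-1}+\psi_l$ be the resulting density. It is a multiple of $f_*$ for large $x$, so it can serve as the next base. By construction,

$$P_{f_l}\big(\sqrt{n_l}\,|\tilde H_{n_l}-H_{f_l}|\ge c_0l\big)\ge1/4. \tag{2.18}$$

By (2.17), the product of the normalizing constants is at most $e$. Hence $f_l$ converges to a density $f\propto f_*+\sum_lz_l\psi_l$ with $1\le z_l\le e$, and the $\psi_l$ have disjoint supports.

By (2.12), the $l$th support adds at most $C2^{-l}$ to $\|f'/f\|_{L^q[2,\infty)}$ in the case of $\mathcal S_q$. In the case of $\mathcal C$, it adds at most $C4^{-l}$ to $\int_1^\infty|f''|/f$. By (2.17), $\mathbb E\Psi(X)<\infty$. Since $cf_*\le f\le C$, we also have $\mathbb E[(\log f(X))^2]<\infty$. The remaining conditions follow as in the previous proof, so $f\in\mathcal F$.

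Finally,

$$|f-f_l|\le C\sum_{i>l}\psi_i+Cf_l\sum_{i>l}\int\psi_i,\qquad|\Phi(f)-\Phi(f_l)|\le(C+|\log f_*|)\,|f-f_l|.$$

Together with (2.17), this gives $\|f-f_l\|_1+|H_f-H_{f_l}|\le Cn_l^{-2}$. The laws of $n_l$ observations from $f$ and from $f_l$ are thus at total variation distance $o(1)$. By (2.18),

$$P_f\big(\sqrt{n_l}\,|\tilde H_{n_l}-H_f|\ge c_0l/2\big)\ge1/4-o(1).\qquad\square$$

**Remark 2.1.** On $[R,4R]$, the integrability of $f''/f$ leaves room for about $\sqrt R$ oscillations of relative size one. They act as an alphabet of $\sqrt R$ letters, whose entropy can be estimated only to within $\sqrt R/(n\log n)$. This error reaches $n^{-1/2}$ at $R\asymp n\log^2n$. The tail mass needed to produce it is then of order $(\log R)/\sqrt R$, which explains the critical weight.

## 3 Comparison of Estimators: The Poisson Weights

### 3.1 Entropy estimators

For a smoothing parameter $k$, put

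$$\kappa(x,y)=ke^{-kx}\frac{(kx)^j}{j!},\qquad j=\lfloor ky\rfloor.$$

The Poisson-weights density estimator is almost surely $\hat f(x)=n^{-1}\sum_i\kappa(x,X_i)$. The estimators of Chaubey and Vu (2020) are

$$\hat H^{Plugin}=-\int_0^\infty\hat f\log\hat f,\qquad\hat H^{Meanlog}=-\frac1n\sum_{i=1}^n\log\hat f(X_i).$$

The kernel $\kappa$ is a density in each variable. The location of the Poisson mode and Stirling's formula give

$$\max_y\kappa(x,y)=\kappa(x,x)\le C\sqrt{k/x},\qquad\kappa(x,x)\ge c\sqrt{k/x}\ \text{ if }kx\ge1. \tag{3.1}$$

If $ky\ge1$, the gamma density $\kappa(\cdot,y)$ has variance at most $2y/k$. Its entropy is then at most $\log(C\sqrt{y/k})$.

### 3.2 Lower bounds for the bias

**Theorem 3.1.** *Suppose that*

- *$0<a<1$ and $L$ is sufficiently large,*
- *$k=k_n$ is non-random and tends to infinity.*

*Then, for large $n$, with suprema over the $f\in\mathcal C(L)$ that have $\mathbb E[X^a]\le L$,*

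$$\sup_f|\mathbb E\hat H^{Plugin}-H_f|\ge cn^{-\frac{2a}{3a+1}},\qquad\sup_f|\mathbb E\hat H^{Meanlog}-H_f|\ge cn^{-\frac{4a}{5a+2}}. \tag{3.2}$$

*Proof.* Either estimator has expectation $e(f)=-\mathbb E\log\hat f(U)$. For the mean-log estimator, $U=X_1$. For the plug-in estimator, $U$ has density $\kappa(\cdot,X_1)$ given the data. Put

$$B(f)=e(f)-H_f,\qquad B=\sup_f|B(f)|,\qquad t=\sqrt k/n,\qquad\beta=\frac{2a}{2a+1}<\frac23,$$

and let $f_*$ be as in (2.16).

**Analysis of the tail.** Let $R\ge2^{1/a}$ and $\varepsilon=R^{-a}$. Put $\phi(x)=R^{-1}\phi_1(x/R)$, where $\phi_1$ is the density proportional to $\{(x-1)(4-x)\}_+^6$, and let $f=(1-\varepsilon)f_*+\varepsilon\phi$.

We have $|\phi_1''|\le C\phi_1^{2/3}$ and $f\ge(\varepsilon\phi)^{2/3}(f_*/2)^{1/3}$. Hence, on $[R,4R]$,

$$\frac{\varepsilon|\phi''|}f\le CR^{-2}\Big(\frac\varepsilon{Rf_*}\Big)^{1/3}\le\frac CR.$$

The other conditions are immediate, so $f$ is in the class for an $L$ that does not depend on $R$. Since $-\int f_*\log f\ge H_{f_*}$ and $f\le C\varepsilon/R$ on $[R,4R]$,

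$$H_f\ge(1-\varepsilon)H_{f_*}+\varepsilon\log\{R/(C\varepsilon)\}. \tag{3.3}$$

Generate the sample as follows. Take independent $W_i\sim f_*$ and indicators $\xi_i$ of mean $1-\varepsilon$. Let $X_i=W_i$ if $\xi_i=1$, and draw $X_i$ from $\phi$ otherwise.

Given $\xi_1=0$, use $\hat f(U)\ge\kappa(U,X_1)/n$. By Section 3.1, the conditional mean of $-\log\hat f(U)$ is at most $\log(C\sqrt R/t)$.

Given $\xi_1=1$, put $\kappa_j=\kappa(U,W_j)$ and $G=\{i:\xi_i=1\}$. Then

$$-\log\hat f(U)\le-\log\Big(\frac1n\sum_{j=1}^n\kappa_j\Big)+\sum_{j\notin G}\frac{\kappa_j}{\sum_{i\in G}\kappa_i}.$$

The first term has mean $e(f_*)$. Given $G$, each ratio has mean at most $1/|G|$. For the mean-log estimator, this follows from $\kappa_j\le\kappa_1$ and exchangeability. For the plug-in estimator, the mean is

$$\int\mathbb E[\kappa(x,W_j)]\ \mathbb E\Big[\frac{\kappa(x,W_1)}{\sum_{i\in G}\kappa(x,W_i)}\Big]dx=\frac1{|G|}.$$

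As $|G|-1$ is $\mathrm{Bin}(n-1,1-\varepsilon)$, we have $\mathbb E[(n-|G|)/|G|]\le\varepsilon/(1-\varepsilon)$. Combining the two cases with (3.3),

$$B(f)\le(1-\varepsilon)B(f_*)+\varepsilon\log\big(CR^{-a-1/2}/t\big).$$

Choose $R^{a+1/2}$ to be a large constant multiple of $\max(1,1/t)$, so that the logarithm is at most $-1$. Then $2B\ge\varepsilon$, that is,

$$B\ge c\min(1,t)^\beta. \tag{3.4}$$

**Analysis of the smoothing.** Now sample from $f_*$, and write $f_k=\mathbb E\hat f$. Then $f_k(x)=\mathbb Ef_*(V_x)$, where $kV_x$ is the sum of independent Poisson$(kx)$ and uniform$(0,1)$ variables.

Let $k\ge1$ and $x'=\max(x,1/k)$. The event $x'/2\le V_x\le2x'$ has probability bounded away from zero, and on it $f_*(V_x)\ge cf_*(x)$. So $f_*\le Cf_k$. Also $\int x^2f_k\le\mathbb E(X+2)^2<\infty$.

The density of $U$ is $f_k$ or $f_*$. By Jensen's inequality, (3.1) and $\log(1+z)\le Cz^{3/4}$,

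$$e(f_*)\ge-\mathbb E\log\{f_k(U)+CtU^{-1/2}\}\ge-\mathbb E\log f_k(U)-Ct^{3/4}\int f_k^{1/4}x^{-3/8}dx.$$

Hölder's inequality bounds the last integral by

$$\Big(\int(1+x)^2f_k\Big)^{1/4}\Big(\int x^{-1/2}(1+x)^{-2/3}dx\Big)^{3/4}\le C.$$

Hence $B\ge d_k-Ct^{3/4}$, where $d_k=-\mathbb E\log f_k(U)-H_{f_*}$.

For the plug-in estimator, the inequality $z\log(z/z')-z+z'\ge(\sqrt z-\sqrt{z'})^2$ gives

$$d_k=\iint\kappa(x,y)\Big\{f_*(y)\log\frac{f_*(y)}{f_k(x)}-f_*(y)+f_k(x)\Big\}dy\,dx\ge\int_2^3\mathrm{Var}\sqrt{f_*(V_x)}\,dx.$$

Here $\sqrt k(V_x-x)\xrightarrow{D}\mathcal N(0,x)$, and $f_*'\ne0$ on $[2,3]$. The delta method and Fatou's lemma give $d_k\ge c/k$ for large $k$.

For the mean-log estimator, the same inequality and the Cauchy–Schwarz inequality give

$$d_k\ge\int(\sqrt{f_*}-\sqrt{f_k})^2\ge\frac{\{\int x(f_k-f_*)\}^2}{2\int x^2(f_k+f_*)}\ge\frac c{k^2},$$

because $k\int x(f_k-f_*)=\mathbb E(\lfloor kX\rfloor+1-kX)\to1/2$.

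If $t\ge1$, then (3.4) proves the theorem. Otherwise $t^{3/4}\le t^\beta\le CB$, and so $d_k\le CB$. With $j=1$ for the plug-in estimator and $j=2$ for the mean-log estimator, we obtain

$$B\ge c\max\{k^{-j},(\sqrt k/n)^\beta\}\ge cn^{-2j\beta/(2j+\beta)}.$$

These are the exponents in (3.2). □

**Remark 3.1.** *The Poisson-weights estimators need more moments than the problem does.*

On $\mathcal C(L)$ with $\mathbb E[X^a]\le L$ and $L$ large, a root-$n$ risk is attainable exactly when $a\ge1/2$. With non-random $k_n\to\infty$, the mean-log estimator needs $a\ge2/3$ and the plug-in estimator needs $a\ge1$. At $a=1/2$, their maximal biases are at least of order $n^{-4/9}$ and $n^{-2/5}$, while (2.3) is uniformly efficient. We have not shown that the exponents in (3.2) are attained, and the theorem does not cover data-driven choices of $k$.

**Remark 3.2.** *The estimator (2.3) is an asymptotic benchmark.*

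Its constants were chosen to shorten the proof, and we make no claim about its behaviour in samples of moderate size.
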